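# How many linear solves does cost-free Tikhonov tuning take? Matching bounds for a known spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian mean model with known noise level $\sigma^2$, Bellec and Yang showed that $Q$-aggregation matches the risk of the best Tikhonov regularizer on any grid, up to $C\sigma^2$. Their procedure computes every estimator on the grid. We determine how far this computation can be reduced. We consider procedures that know the eigenvalues of the problem and otherwise access it only through exact regularized linear solves, with adaptively chosen tuning parameters and right-hand sides. Let $n$ be the sample size and let $\kappa$ bound the ratio of the extreme nonzero eigenvalues. The worst-case number of solves needed for regret $O(\sigma^2)$ against the whole Tikhonov path is of order $\min\{\log n,\log\log\kappa\}$. The lower bound holds for all randomized procedures of this kind. The upper bound shows that a bounded number of solves suffices when $\kappa$ is bounded, in any dimension. If the tuning parameters are fixed in advance, exponentially more solves are needed in the worst case.

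## 1. Introduction

Let $y\in\mathbb R^n$ be a response, $X\in\mathbb R^{n\times p}$ a deterministic design and $K$ a positive definite penalty matrix. The minimizer of $\|Xw-y\|^2+\lambda w^TKw$ has fitted values $A_\lambda y$, where
$$A_\lambda=X(X^TX+\lambda K)^{-1}X^T=S(S+\lambda I)^{-1},\qquad S=XK^{-1}X^T.$$
We define $A_0$ and $A_\infty$ by continuity. The *condition number* of $S\neq0$ is the ratio of its largest to its smallest nonzero eigenvalue.

**Problem statement.** We observe
$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
where $\sigma$ is known and $\mu\in\mathbb R^n$ is arbitrary. The *regret* of an estimator $\hat\mu$ is
$$\mathbb E\|\hat\mu-\mu\|^2-\min_{\lambda\in[0,\infty]}\mathbb E\|A_\lambda y-\mu\|^2.\tag{1.2}$$

Bellec and Yang [4] proved that aggregating $A_{\lambda_1}y,\dots,A_{\lambda_M}y$ loses at most $C\sigma^2$ against the best of them, whatever $M$ is. A grid along which the variance grows by $\sigma^2$ per step has at most $n+1$ points, and makes (1.2) bounded by $C\sigma^2$ as well. Refining the grid is thus statistically free, but each grid point costs a linear solve. We ask two questions.

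- How many solves are needed for regret $O(\sigma^2)$?
- How much is lost by choosing the grid before seeing the data?

**Procedures with few solves.** We use the following model.

**Definition 1.** A *solve* takes $\lambda\in[0,\infty]$ and $v\in\mathbb R^n$, and returns $(S+\lambda I)^{-1}v$ exactly. For $\lambda=0$ the pseudo-inverse is used, and for $\lambda=\infty$ the solve returns $Sv$. A *procedure with $k$ solves* is given $y$, $\sigma$ and the eigenvalues of $S$ with their multiplicities. It makes at most $k$ solves, chosen adaptively and possibly at random, and outputs any vector $\hat\mu$. It has a *fixed grid* if its values of $\lambda$ depend only on $\sigma$ and the eigenvalues.

For $0<\lambda<\infty$, a solve is equivalent to one Tikhonov fit $A_\lambda v$. Knowing the eigenvalues amounts to knowing the degrees of freedom $\operatorname{trace}A_\lambda$ for all $\lambda$. These do not depend on $y$, and their values on the grid are also an input in [4].

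**Overview of the literature.** Kneip [12] bounded the regret of $C_p$ selection among ordered smoothers by $C\sigma\sqrt{R^*}+C\sigma^2$, where $R^*$ is the best risk. Exponential weights [13, 8] and $Q$-aggregation [7, 3] give $C\sigma^2\log M$, and [4] removes the logarithm for ordered smoothers. All these methods use every candidate.

Several works reduce the computation. Agarwal, Bartlett and Duchi [1] select among nested models on a grid of logarithmic size, at the price of a constant factor on the complexity penalty. Blanchard, Hoffmann and Reiß [5] prove upper and lower bounds for early stopping of the truncated SVD, where a remainder of order $\sigma^2\sqrt n$ appears. Ohn et al. [15] combine early stopping with aggregation. Safe grid search [14] uses grids of size polynomial in the inverse accuracy. Bisection alone carries no guarantee, since ridge tuning criteria need not be quasiconvex [17].

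One can also approximate the entire path. Rational Krylov spaces with Zolotarev shifts [10] do so to relative accuracy $\delta$ with order $\log\kappa\,\log(1/\delta)$ solves. To turn this into a bound on (1.2), $\delta$ must decrease polynomially in $n$. We know of no earlier bound on the number of solves for constant regret that is free of $n$, and of no earlier lower bound in the model of Definition 1.

**Constant regret takes a doubly logarithmic number of solves.** Over matrices $S$ with condition number at most $\kappa$, the number of solves needed in the model of Definition 1 is of order
$$L(n,\kappa)=\min\{\log n,\ \log\log\kappa\}.$$
The upper bound is Theorem 3.1 and the lower bound is Theorem 4.1. Fixed grids need a number of solves exponential in $L(n,\kappa)$.

The upper bound does not require locating the best $\lambda$ accurately. We show that a fast search can only be misled when the risk has a steep slope, at the best $\lambda$, in a direction that the search has already computed. Moving off the path in that direction gains more than the search lost.

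**Notation.** The letters $c,C,C_1,C_2,\dots$ denote positive absolute constants, and $c,C$ may change from line to line. Products, absolute values and inequalities of vectors are coordinatewise. Outside the statements of Sections 3 and 4 we rescale so that $\sigma=1$.

## 2. Construction of the estimator

Let $\kappa\ge16$ bound the condition number. Rescale $S$ so that its nonzero eigenvalues $s_1,\dots,s_r$ lie in $[1,\kappa]$. Write $y_i,\mu_i,\varepsilon_i$ for coordinates along the corresponding eigenvectors. A vector $q\in\mathbb R^r$ represents the smoother $y\mapsto qy$, extended by zero on $\ker S$. Put
$$\|q\|_y^2=\sum_iq_i^2y_i^2,\qquad C_p(q)=\|y-qy\|^2+2\sum_iq_i .$$
The procedure never sees these coordinates. Every $q$ below is a known rational function of the eigenvalues, so $qy$ is obtained from solves.

Let $T=\log\kappa$, and parametrize the path by $\lambda=(\kappa-e^t)/(e^t-1)$ for $t\in[0,T]$. The eigenvalues of $A_\lambda$ and their derivatives in $t$ are
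$$a_i(t)=\frac{(e^t-1)s_i}{\pi_i(t)},\qquad \dot a_i(t)=\frac{(\kappa-1)s_ie^t}{\pi_i(t)^2},\qquad \pi_i(t)=\kappa-s_i+(s_i-1)e^t.$$
Set $b_i(t)=1-a_i(t)=(\kappa-e^t)/\pi_i(t)$. With $u_i=(s_i-1)e^t/\pi_i(t)\in[0,1]$, we have $\ddot a=(1-2u)\dot a$ and $\dddot a=(1-6u(1-u))\dot a$. Hence, for all real $t,t'$,
$$|\ddot a|\le\dot a,\qquad|\dddot a|\le\dot a,\qquad \dot a(t')\le e^{|t-t'|}\dot a(t).\tag{2.1}$$
On $[0,T]$ we also have $1/\kappa\le\dot a_i\le e$. The lower bound follows from $\pi_i\le(\kappa-1)\min(s_i,e^t)$, and the upper bound from (2.1) and $\int_0^T\dot a_i=1$.

Up to a constant, the risk is $R(t)=V(t)+B(t)$, where
$$V(t)=\sum_ia_i(t)^2,\qquad B(t)=\sum_ib_i(t)^2\mu_i^2.$$
The variance $V$ is known and increases from $0$ to $r$. The squared bias $B$ is nonincreasing, and we estimate its increments by those of $\hat B(t)=C_p(a(t))-V(t)$. To *fit* $t$ means to compute $a(t)y$.

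Let $N_0$ be a large absolute integer, and set $\nu_0=N_0\log T$ and $h_0=10^{-3}$.

**Stage 1: bracketing.** Fit $0$ and $T$. Maintain an interval $[t_-,t_+]$, initially $[0,T]$, with *width* $U=V(t_+)-V(t_-)$. Maintain also a number $G$, initially $\max(1,r/\kappa^2)$. Repeat the following round while $t_+-t_->1$ and $U>4^{12}G$.

Put $x=U^{2/3}G^{1/3}$ and let $p_0$ be the midpoint of the interval. For $|j|\le2$, fit the point $p_j$ of the interval with $V(p_j)=V(p_0)+jx$, if there is one. For each consecutive pair $p<p'$ of these points:

- **(L)** if $\hat B(p)-\hat B(p')\ge2U$, discard the points to the left of $p$;
- **(R)** if $\hat B(p)-\hat B(t_+)\le x/2$, discard the points to the right of $p'$.

What remains is the new interval. If nothing remains, stop with the old one. If the length has not been halved and the new width exceeds $4x$, replace $G$ by $x^2/U$, where $U$ is the old width.

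**Stage 2: zooming.** With the final values of $t_+$ and $U$, set
$$c_0=t_+,\qquad \Delta_j=2^{-j}\big(U+(8\nu_0)^6\big),\qquad \bar j=\lceil\log_2(N_0\nu_0^6)\rceil.$$
For $j=0,\dots,\bar j$, fit the points with variances $V(c_j)+i\Delta_j/N_0$ for integers $|i|\le N_0$, truncating these values to $[0,r]$. Then let $c_{j+1}$ minimize $C_p$ over all points fitted so far.

**Stage 3: one moment equation.** Let $t_0=c_{\bar j+1}$ and $I=[t_0-h_0,t_0+h_0]\cap[0,T]$. Define
$$\Psi(t)=\sum_i\frac{\dot a_i(t_0)}{\pi_i(t_0)}\Big(\pi_i(t)-(\kappa-e^t)y_i^2\Big).$$
The whole function $\Psi$ is determined by a single quadratic form in $y$. Let $t_1$ be a zero of $\Psi$ in $I$. If there is none, take the left endpoint of $I$ when $\Psi>0$ and the right endpoint when $\Psi<0$. In all cases,
$$(t_1-t)\Psi(t_1)\le0\quad\text{for all }t\in I.\tag{2.2}$$

**Stage 4: aggregation.** Form a dictionary of three kinds of smoothers $f$, each with a penalty.

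1. $f=a(p)$ for a fitted $p$, with $\operatorname{pen}(f)=0$.
2. $f=a(p)+\beta q$, where $p$ is fitted, $\beta\in\mathbb R$, and $q=a(t')-a(t)$ for points $t<t'$ fitted in Stage 1. Here $\operatorname{pen}(f)=\beta^2(1+\|q\|_y)^2+\nu_0^4$.
3. $f=a(t_1)+\beta_1\dot a(t_1)+\beta_2\ddot a(t_1)+\beta_3\dot a(t_0)+\beta_4\ddot a(t_0)$, where $\|\beta\|_\infty\le1$. Here $\operatorname{pen}(f)=\|\beta\|_\infty^2\|\dot a(t_1)\|_y^2/128$.

For a finitely supported probability measure $\theta$ on the dictionary, write $f_\theta=\int f\,d\theta$. The penalized $Q$-aggregation criterion [7, 3] is
$$F(\theta)=C_p(f_\theta)+\int\Big(\tfrac12\|f-f_\theta\|_y^2+\operatorname{pen}(f)\Big)d\theta(f).$$
It is bounded below, and $F(\theta)-\frac12\|f_\theta\|_y^2$ is linear in $\theta$. Choose $\hat\theta$ with $F(\hat\theta)\le\inf F+1$, and output $\hat\mu=f_{\hat\theta}\,y$.

**Very large condition numbers.** If $\log n<\log\log\kappa$, omit Stage 1 and the smoothers of the second kind. Run Stage 2 with $c_0=0$, $\Delta_j=2^{-j}n$ and $\bar j=\lceil\log_2n\rceil$.

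## 3. Constant regret from few solves

**Theorem 3.1.** *There is an absolute constant $C_1\ge2$ with the following property. Consider model (1.1) with $n\ge2$, and let $S$ have condition number at most $\kappa$, where $\kappa\ge16$. The estimator of Section 2 is a procedure in the sense of Definition 1 with at most $C_1L(n,\kappa)$ solves. For every $\mu$ and every minimizer $\lambda^*\in[0,\infty]$ of the risk,*
$$\mathbb E\Big[\big(\|\hat\mu-\mu\|^2-\|A_{\lambda^*}y-\mu\|^2\big)_+\Big]\le C_1\sigma^2.$$
*In particular, its regret (1.2) is at most $C_1\sigma^2$.*

The bound on the number of solves holds for every $y$. It is $O(1)$ for bounded $\kappa$, it is $O(\log\log n)$ for $\kappa$ polynomial in $n$, and it is $O(\log n)$ for every design. Unlike the estimator of [4], $\hat\mu$ need not lie in the convex hull of the path. We have not tried to optimize the constants.

Stage 1 looks for the corner of the curve $(V(t),B(t))$, in the spirit of the L-curve [11]. Each round halves the interval, sharply reduces its width, or raises $G$. Up to a constant, $G$ is a lower bound on the error that the later stages can repair. Stage 3 solves a variance-component equation of the type introduced by Rao [16]. No random-effects model is assumed, so the root may be biased, and the smoothers of the third kind turn this bias into a gain.

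## 4. Lower bounds for adaptive and fixed grids

**Theorem 4.1.** *There is an absolute constant $C_2$ with the following property. Let $k\ge1$ and $m\ge C_2k$ be integers, and consider a procedure with $k$ solves in the sense of Definition 1. Assume one of the following:*

*(i) $n\ge C_2^km$ and $\log\kappa\ge C_2^k\log m$;*

*(ii) the procedure has a fixed grid, $n\ge C_2k^2m$ and $\log\kappa\ge C_2k^3\log m$.*

*Then there are a ridge problem ($K=I$) with condition number at most $\kappa$ and a mean $\mu$ for which the regret (1.2) is at least $m\sigma^2/50$.*

The procedure may use arbitrary right-hand sides, exact real arithmetic and unlimited computation between solves. The theorem does not cover algorithms that read the entries of $X$.

**Corollary 4.2.** *Let $\gamma\ge C_1$, $n\ge2$ and $\kappa\ge16$. Let $k_\gamma(n,\kappa)$ be the least number of solves with which a procedure has regret at most $\gamma\sigma^2$ for all $\mu$ and all $S$ of condition number at most $\kappa$. Then*
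$$c\,L(n,\kappa)-C\log\gamma\ \le\ k_\gamma(n,\kappa)\ \le\ C_1L(n,\kappa).$$
*A fixed-grid procedure with $k\ge1$ solves and the same guarantee has $k\ge c_\gamma\min\{n,\log\kappa\}^{1/4}$, where $c_\gamma>0$ depends only on $\gamma$.*

To see this, take $m=\lceil\max(C_2k,51\gamma)\rceil$ in Theorem 4.1. Condition (i) holds once $L(n,\kappa)\ge C(k+\log\gamma)$, and condition (ii) once $\min\{n,\log\kappa\}\ge C_\gamma k^4$. The upper bound is Theorem 3.1. We do not know whether it remains true when the eigenvalues must also be learned from solves.

## 5. Proofs

Lemmas 5.1–5.6 concern the upper bound, and Lemmas 5.7–5.9 the lower bound. The two theorems are proved at the end.

Fix $\mu$ and a minimizer $t^*$ of $R$. A star denotes evaluation at $t^*$. For $q\in\mathbb R^r$, define
$$\|q\|_\mu^2=\sum_iq_i^2(1+\mu_i^2),\qquad \ell(q)=2\sum_iq_i(a_i^*-b_i^*\mu_i^2),$$
$$\hat\ell(q)=2\sum_iq_i(1-b_i^*y_i^2),\qquad \xi(q)=2\sum_iq_i(\varepsilon_iy_i-1).$$
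Passing from $a^*$ to $a^*+q$ changes the risk by $\ell(q)+\|q\|_\mu^2$. It changes $C_p$ by $\hat\ell(q)+\|q\|_y^2$, and the loss by $\hat\ell(q)+\|q\|_y^2+\xi(q)$. Put
$$\mathcal E=\|\hat\mu-\mu\|^2-\|a^*y-\mu\|^2,\qquad d(t)=\|a(t)-a^*\|_\mu,\qquad w=\|\dot a^*\|_\mu^2.$$
By (2.1),
$$(1-e^{-|t-t^*|})\sqrt w\le d(t)\le(e^{|t-t^*|}-1)\sqrt w.\tag{5.1}$$
For a pair $t<t'$, write $\Delta V=V(t')-V(t)$, $\Delta B=B(t)-B(t')$ and $\Delta\hat B=\hat B(t)-\hat B(t')$.

**Lemma 5.1 (Deterministic inequalities).**

*(a) $\sum_i\dot a_i^*a_i^*=\sum_i\dot a_i^*b_i^*\mu_i^2\le\frac32w$.*

*(b) Let $t<t'$ and $q=a(t')-a(t)$. Then $\|q\|_\mu^2\le\Delta V+\Delta B$. Moreover, the quantity $|\ell(q)|+2\sqrt w\|q\|_\mu+3w$ is at least $\Delta B$ if $t\ge t^*$, and at least $\Delta V$ if $t'\le t^*$.*

*(c) $|V(t)-V(t^*)|\le2d(t)^2+4w$ for all $t$.*

*Proof.* (a) Since $\dot R(T)>0$, we have $t^*<T$. Since $\dot R(0)=-2\sum_i\dot a_i(0)\mu_i^2$, the case $t^*=0$ forces all $\mu_i=0$, and both sums vanish.

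Otherwise, differentiate with respect to $-\log\lambda$. The first two derivatives of $a$ are $ab$ and $ab(1-2a)$. Put $g_i=1-b_i^*(1+\mu_i^2)=a_i^*-b_i^*\mu_i^2$. The first and second order conditions at $t^*$ give
$$\sum_ia_i^*b_i^*g_i=0,\qquad 0\le\|a^*b^*\|_\mu^2-2\sum_ia_i^{*2}b_i^*g_i=3\|a^*b^*\|_\mu^2-2\sum_ia_i^{*2}b_i^*.$$
Finally, $\dot a^*=\rho\,a^*b^*$ for the scalar $\rho=(\kappa-1)e^{t^*}/\big((e^{t^*}-1)(\kappa-e^{t^*})\big)\ge1$. This proves (a).

(b) The first claim follows from $q^2\le a(t')^2-a(t)^2$ and $q^2\le b(t)^2-b(t')^2$.

If $t\ge t^*$, then $0\le q\le b^*$. By $a^*b^*\le\dot a^*$, Cauchy–Schwarz and (a),
$$\sum_iq_ia_i^*=\sum_iq_ia_i^*b_i^*+\sum_iq_ia_i^{*2}\le\sqrt w\|q\|_\mu+\tfrac32w.\tag{5.2}$$
Now use $\Delta B\le2\sum_iq_ib_i^*\mu_i^2=2\sum_iq_ia_i^*-\ell(q)$.

If $t'\le t^*$, then $0\le q\le a^*$, and likewise
$$\sum_iq_ib_i^*\mu_i^2=\sum_iq_ia_i^*b_i^*\mu_i^2+\sum_iq_ib_i^{*2}\mu_i^2\le\sqrt w\|q\|_\mu+\tfrac32w.\tag{5.3}$$
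Now use $\Delta V\le2\sum_iq_ia_i^*=\ell(q)+2\sum_iq_ib_i^*\mu_i^2$.

(c) Take the pair formed by $t$ and $t^*$. If $t>t^*$, then $\Delta V=2\sum_iq_ia_i^*+\sum_iq_i^2$. If $t<t^*$, optimality gives $\Delta V\le\Delta B=2\sum_iq_ib_i^*\mu_i^2+\sum_iq_i^2\mu_i^2$. Apply (5.2) or (5.3). ∎

The next lemma uses the chaining and slicing argument of [4], extended to derivatives and increments of the path. Write
$$\operatorname{err}(q)=|\xi(q)|+|\hat\ell(q)-\ell(q)|+\big|\|q\|_y^2-\|q\|_\mu^2\big|.$$

**Lemma 5.2 (The noise).**

*(a) For each $\eta\in(0,1/4]$ there is a random variable $Z_0\ge1$, with $\mathbb EZ_0$ bounded in terms of $\eta$ only, such that*
$$\operatorname{err}(q)\le\eta\big(d(t)^2+\beta^2\|\dot a(t)\|_\mu^2\big)+Z_0$$
*for all $t\in[0,T]$, $|t'-t|\le1$, $|\beta|\le1$ and $q\in\{a(t)-a^*,\ \beta\dot a(t'),\ \beta\ddot a(t')\}$.*

*(b) There is a random variable $\nu\ge1$ with $\mathbb P(\nu>x)\le CT^2e^{-cx}$ such that, for all $0\le t<t'\le T$ and $q=a(t')-a(t)$,*
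$$\operatorname{err}(q)+|\Delta\hat B-\Delta B|\le\nu\|q\|_\mu.$$
*In particular, $|\|q\|_y-\|q\|_\mu|\le\nu$ and $\operatorname{err}(q)\le\nu^2(1+\|q\|_y)$.*

*Proof.* For fixed $v$, the sums
$$\sum_iv_i(\varepsilon_iy_i-1),\qquad\sum_iv_i(y_i^2-\mathbb Ey_i^2)\tag{5.4}$$
have sub-exponential norm $\|\cdot\|_{\psi_1}\le C\|v\|_\mu$. Indeed, each is a Gaussian term plus a centered weighted chi-square. We use the chaining bound [18, Theorem 2.2.4] in the following form. If the $\psi_1$ norms of the increments of a separable process are bounded by a metric with covering numbers $\mathcal N(\delta)$, then the supremum of the increments has $\psi_1$ norm at most $C\int_0^{\mathrm{diam}}\log(1+\mathcal N(\delta))\,d\delta$.

(a) The vectors $q$ have uniformly bounded coordinates. So the three processes in $\operatorname{err}$ have increments of $\psi_1$ norm at most $C\|q-q'\|_\mu$.

Restrict to parameters with $d(t)^2+\beta^2\|\dot a(t)\|_\mu^2\le\rho^2$, and let $\delta\le\rho$. For $t,\bar t$ on the same side of $t^*$, monotonicity gives
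$$\|a(t)-a(\bar t)\|_\mu^2\le|d(t)^2-d(\bar t)^2|.$$
Hence $C(\rho/\delta)^2$ points $\bar t$ give a $\delta$-net for $a(t)$. By (2.1), replacing $t$ by $\bar t$ while keeping $\beta$ and $t'-t$ fixed moves $q$ by at most $e\delta$. For fixed $\bar t$ we have $|\beta|\,\|\dot a(\bar t)\|_\mu\le2\rho$, so the two remaining parameters need $C(\rho/\delta)^2$ net points.

The supremum $Y_\rho$ of $\operatorname{err}(q)$ therefore satisfies $\|Y_\rho\|_{\psi_1}\le C\rho$. Take $Z_0=1+Y_1+\sum_{j\ge1}(Y_{2^j}-\eta4^{j-1})_+$.

(b) The vector $q$ is a positive multiple of $(s_i/(\pi_i(t)\pi_i(t')))_i$, and each $\log\pi_i$ is 1-Lipschitz. So $q/\|q\|_\mu$ is a $C$-Lipschitz function of $(t,t')$ for the norm $\|\cdot\|_\mu$. After division by $\|q\|_\mu$, each of the four errors is the absolute value of a sum (5.4) with $v=\phi q/\|q\|_\mu$. Here $\phi$ is one of $2$, $2b^*$, $q$ and $b(t)+b(t')$, whose coordinates are bounded and Lipschitz with absolute constants. The supremum over a unit square of pairs thus has $\psi_1$ norm at most $C$. A union bound over $\lceil T\rceil^2$ squares finishes the proof. ∎

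From now on, $\eta$ is a small absolute constant and
$$Z=Z_0+\nu^6\mathbf 1\{\nu>\nu_0\},\qquad\bar\nu=\max(\nu,\nu_0).$$
For $N_0$ large, $\mathbb EZ\le C$. The constants in Lemmas 5.3–5.6 do not depend on $N_0$.

**Lemma 5.3 (Aggregation).** *For every finitely supported $\theta$ on the dictionary,*
$$\mathcal E\le F(\theta)-C_p(a^*)+\tfrac18\|f_\theta-a^*\|_y^2+CZ.$$

*Proof.* We first check that every $f$ in the dictionary satisfies
$$\xi(f-a^*)\le\tfrac1{16}\|f-a^*\|_y^2+\operatorname{pen}(f)+CZ.\tag{5.5}$$
For $|\beta|\le1$, Lemma 5.2(a) gives
$$d(t)^2+\beta^2\|\dot a(t)\|_\mu^2\le2\|a(t)-a^*\|_y^2+2\beta^2\|\dot a(t)\|_y^2+4Z.\tag{5.6}$$
In particular, $\xi(a(p)-a^*)\le2\eta\|a(p)-a^*\|_y^2+CZ$. This settles the first kind.

For the second kind, this bound is at most $4\eta\|f-a^*\|_y^2+4\eta\beta^2\|q\|_y^2+CZ$. By Lemma 5.2(b),
$$\xi(\beta q)\le\tfrac12\beta^2(1+\|q\|_y)^2+\tfrac12\nu^4,$$
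and $\nu^4\le\nu_0^4+Z$.

For the third kind, (2.1) gives $\|f-a(t_1)\|_y\le C\|\beta\|_\infty\|\dot a(t_1)\|_y$. Lemma 5.2(a) and (5.6) at $t=t_1$ then yield
$$\xi(f-a^*)\le C\eta\big(\|f-a^*\|_y^2+\|\beta\|_\infty^2\|\dot a(t_1)\|_y^2\big)+CZ.$$
So (5.5) holds for small $\eta$.

Integrating (5.5) against $\hat\theta$ and using the bias-variance decomposition, we get
$$\mathcal E\le F(\hat\theta)-C_p(a^*)+\tfrac1{16}\|f_{\hat\theta}-a^*\|_y^2+CZ.$$
Comparing $\hat\theta$ with $(\hat\theta+\theta)/2$ gives $F(\hat\theta)\le F(\theta)-\frac14\|f_{\hat\theta}-f_\theta\|_y^2+2$. Conclude with $\|f_{\hat\theta}-a^*\|_y^2\le2\|f_{\hat\theta}-f_\theta\|_y^2+2\|f_\theta-a^*\|_y^2$. ∎

Call a fitted point $p$ *$\delta$-good* if $0\le V(p)-V(t^*)\le\delta$. The steepest slope among the directions computed in Stage 1 is
$$\Theta=\max\Big\{\frac{|\ell(q)|}{1+\|q\|_y}:\ q=a(t')-a(t),\ t<t'\text{ fitted in Stage 1}\Big\}.$$

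**Lemma 5.4 (Two sources of gain).** *Let $p$ be $\delta$-good.*

*(a) If $t$ is fitted and $C_p(a(t))\le C_p(a(p))$, then $\mathcal E\le C_3(\delta+Z)-d(t)^2/64$. In particular, $\mathcal E\le C_3(\delta+Z)$.*

*(b) If Stage 1 is run and $\Theta\ge12\bar\nu^3$, then $\mathcal E\le C_3(\delta+Z)-\Theta^2/25$.*

*Proof.* Let $v=a(p)-a^*$. For the pair $(t^*,p)$, optimality gives $\Delta B\le\Delta V\le\delta$. Hence $\|v\|_\mu^2\le2\delta$ and $\ell(v)\le\delta$. By Lemma 5.2(a), both $\hat\ell(v)$ and $\|v\|_y^2$ are at most $C(\delta+Z)$.

(a) Give weight $1/2$ to each of $a(p)$ and $a(t)$. Then $F(\theta)\le C_p(a(p))-\frac18\|a(t)-a(p)\|_y^2$, and Lemma 5.3 yields
$$\mathcal E\le C(\delta+Z)-\tfrac1{16}\|a(t)-a(p)\|_y^2.$$
By (5.6), $\|a(t)-a(p)\|_y^2\ge d(t)^2/4-C(\delta+Z)$.

(b) Let $q$ attain $\Theta$. By Lemma 5.2(b), $|\hat\ell(q)|\ge(\Theta-\nu^2)(1+\|q\|_y)$. Lemma 5.3, applied to the point mass at $a(p)+\beta q$, gives
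$$\mathcal E\le C(\delta+Z)+\beta\hat\ell(q)+4\beta^2(1+\|q\|_y)^2+\nu_0^4.$$
For the best $\beta$, the last three terms sum to at most $\nu_0^4-(\Theta-\nu^2)^2/16\le-\Theta^2/25$. ∎

**Lemma 5.5 (One moment equation suffices).** *If $|t_0-t^*|\le h_0$, then $\mathcal E\le CZ$.*

*Proof.* Put $h=|t_1-t^*|\le2h_0$ and $\hat w=\|\dot a^*\|_y^2$. Consider the direction
$$q=\dot a(t_0)\frac{\pi(t_1)}{\pi(t_0)}=\dot a(t_0)+\tfrac12(e^{t_1-t_0}-1)\big(\dot a(t_0)-\ddot a(t_0)\big).$$
It lies between $e^{-2h_0}\dot a^*$ and $e^{2h_0}\dot a^*$. By the definition of $\Psi$,
$$2\Psi(t_1)=2\sum_iq_i\big(1-b_i(t_1)y_i^2\big)=\hat\ell(q)+2\sum_iq_i\big(a_i(t_1)-a_i^*\big)y_i^2.$$
Multiply by $t_1-t^*$ and use (2.2) and (2.1). This gives
$$(t_1-t^*)\hat\ell(q)\le-2e^{-4h_0}h^2\hat w\le-h^2\hat w.\tag{5.7}$$

Let $v$ be the Taylor remainder
$$v=a(t_1)+(t^*-t_1)\dot a(t_1)+\tfrac12h^2\ddot a(t_1)-a^*.$$
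By (2.1), $|v|\le h^3\dot a^*$. The smoother $f=a^*+v+\frac18(t_1-t^*)q$ is of the third kind, with $\|\beta\|_\infty=h$. It satisfies $|f-a^*|\le h\dot a^*/4$ and $\operatorname{pen}(f)\le h^2\hat w/64$. Lemma 5.3 and (5.7) give
$$\mathcal E\le\hat\ell(v)+\Big(-\tfrac18+\tfrac98\cdot\tfrac1{16}+\tfrac1{64}\Big)h^2\hat w+CZ=\hat\ell(v)-\tfrac5{128}h^2\hat w+CZ.$$

By Lemma 5.1(a), $|\ell(v)|\le6h^3w$. By Lemma 5.2(a), $|\hat\ell(v)-\ell(v)|\le C\eta h^2w+3Z$. By (5.6) at $t^*$, $h^2w\le2h^2\hat w+4Z$. Therefore $\hat\ell(v)\le(24h_0+C\eta)h^2\hat w+CZ$, and $24h_0+C\eta\le5/128$ for small $\eta$. ∎

**Lemma 5.6 (Bracketing).** *Stage 1 stops after at most $C\log T$ rounds. A round with $U\ge(8\nu)^6$ never discards $t^*$. The final width is at most $C(\Theta^2+w+\nu^6)$.*

*Proof.* The ratio $U/G$ starts at most $\kappa^2$ and never increases. A round that does not halve the length reduces this ratio to at most $4(U/G)^{2/3}\le(U/G)^{3/4}$. This bounds the number of rounds.

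Consider a round with $U\ge(8\nu)^6$ whose interval contains $t^*$. Since $1\le G\le U$, we have $8\nu\sqrt U\le x\le U$. By Lemmas 5.1(b) and 5.2(b), every pair in the interval satisfies
$$|\Delta\hat B-\Delta B|\le\tfrac x8\sqrt{1+\Delta B/U}.\tag{5.8}$$
If (L) applies, then (5.8) forces $B(p)-B(p')>U$, so $R>R(p')$ on $[t_-,p]$. If (R) applies, then (5.8) forces $B(p)-B(t_+)<x$, so $R>R(p)$ on $[p',t_+]$. Thus $t^*$ is kept.

For the last claim, we may assume that all rounds have $U\ge(8\nu)^6$, since widths never increase. Put $\Lambda=\Theta^2+w+\nu^2$. Pairs fitted in Stage 1 satisfy $|\ell(q)|\le\Theta(\|q\|_\mu+2\nu)$. For such pairs, Lemma 5.1(b) therefore gives
$$\Delta B\le C(\sqrt{\Lambda\,\Delta V}+\Lambda)\ \text{ to the right of }t^*,\qquad \Delta V\le C(\sqrt{\Lambda\,\Delta B}+\Lambda)\ \text{ to the left of }t^*.$$

Suppose that $x^2/U\ge C_4\Lambda$, with $C_4$ large. If $t^*\le p$, the first inequality gives $B(p)-B(t_+)\le x/4$, so (R) applies by (5.8). If $t^*\ge p'$, the second gives $B(p)-B(p')\ge4U$, so (L) applies.

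Consequently, if $|V(t^*)-V(p_0)|\ge x$, one of the pairs $(p_{-1},p_0)$ and $(p_0,p_1)$ halves the interval. Otherwise the pairs $(p_{-2},p_{-1})$ and $(p_1,p_2)$, when they exist, leave a width of at most $4x$.

So $G$ is updated only when $x^2/U<C_4\Lambda$. Initially $G\le\Lambda$, because $w\ge r/\kappa^2$. Hence $G\le C_4\Lambda$ throughout. At the end, either $U\le4^{12}G$, or the interval has length at most 1. In the second case $U\le Cw$, by (5.1) and Lemma 5.1(c). ∎

We turn to the tools for the lower bound. If a procedure has used $\lambda_1,\dots,\lambda_l$, put
$$\chi_l(s)=\prod_{i\le l}(s+\lambda_i),\qquad\mathcal R_l=\{P/\chi_l:\ P\text{ a polynomial of degree at most }l\}.$$
A factor $s+\infty$ is read as $1$. The next lemma adapts to solves the reduction of matrix-vector algorithms to block Krylov methods; see [6].

**Lemma 5.7 (Reduction to Gram matrices).** *Let $\Sigma$ be diagonal and positive definite, let $z$ be a random vector, and let $O$ be an independent Haar orthogonal matrix. Run a procedure with $k$ solves on $S=O\Sigma O^T$ and $y=Oz$. The run can be coupled with standard Gaussian vectors $g_1,\dots,g_{k+1}$ and a random seed, independent of each other and of $g_0=z$, so that the following hold.*

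*(a) Each $\lambda_{l+1}$ is a function of the seed and of the matrices*
$$\Gamma(\phi)=\big(g_i^T\phi(\Sigma)g_{i'}\big)_{0\le i,i'\le k+1},\qquad\phi=P/\chi_l^2,\quad\deg P\le2l.$$
*This function does not depend on the law of $z$.*

*(b) $O^T\hat\mu=\sum_{i=0}^{k+1}r_i(\Sigma)g_i$ for some $r_i\in\mathcal R_k$.*

*Proof.* We reveal $O$ gradually. After $l$ solves it is known on $\mathcal K_l=\sum_{i\le l}\mathcal R_l(\Sigma)g_i$. Given the past, it is uniform among the orthogonal extensions.

Let $v$ be the next right-hand side. If $v\notin O\mathcal K_l$, normalize its component orthogonal to $O\mathcal K_l$. The preimage of this unit vector is uniform on the unit sphere of $\mathcal K_l^\perp$. We take it to be the normalized projection of $g_{l+1}$ onto $\mathcal K_l^\perp$. Then $O^Tv\in\mathcal K_l+\mathbb Rg_{l+1}$, and the answer lies in $O\mathcal K_{l+1}$.

Extend $O$ to $\mathcal K_{l+1}$ by applying Gram–Schmidt to its generators. The new basis vectors are sent to uniformly random orthonormal vectors orthogonal to the current image, drawn from the seed.

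These steps have the correct conditional laws. Computing the images of the generators, and hence the answer, requires only the seed and inner products between generators. This gives (a). Treating $\hat\mu$ as one more right-hand side gives (b). ∎

**Lemma 5.8 (Interpolation across a gap without poles).** *Let $N\ge3$, $\Omega\ge2N$ and $\Xi=(2N)^{2N}$. Let $\chi$ be a product of $D<N$ factors $s+\lambda$, with each $\lambda\in[0,1/\Omega]\cup[\Omega,\infty]$. For $1\le i\le N$, call $i\Omega$ an upper node and $i/\Omega$ a lower node. There is a set of at most $N$ nodes $x$, with coefficients $c_{x,s}$, such that*
$$\phi(s)=\sum_xc_{x,s}\phi(x)\qquad\text{for all }s\in\{1,\dots,N\}\text{ and all }\phi=P/\chi\text{ with }\deg P\le D.$$
*Moreover, $|c_{x,s}|\le\Xi$ for upper nodes and $|c_{x,s}|\le\Xi/\Omega$ for lower nodes.*

*Proof.* Call a factor small if $\lambda\le1/\Omega$, and let $D_-$ be the number of small factors. Interpolate $P$ at $D_-$ lower nodes and $D-D_-+1$ upper nodes. Then
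$$c_{x,s}=\frac{\chi(x)}{\chi(s)}\prod_{x'\ne x}\frac{s-x'}{x-x'}.$$
The factors are bounded in absolute value as follows.

| | small factor of $\chi$ | other factor of $\chi$ | lower $x'$ | upper $x'$ |
|---|---|---|---|---|
| upper $x$ | $2N\Omega$ | $2N$ | $2N/\Omega$ | $N$ |
| lower $x$ | $2N/\Omega$ | $1$ | $N\Omega$ | $1$ |

There are $D_-$ lower nodes $x'$ in the first row and $D_--1$ in the second. ∎

**Lemma 5.9 (Adaptive measurements miss a small shift).** *Let $\omega\in\mathbb R^D$ have density $\varphi$. Suppose that $\log\varphi$ is $N$-Lipschitz on the unit ball around each point of a set $\mathcal G$. For $i\le D$, let $e_i\in\mathbb R^D$ and $\delta_i\in\mathbb R$ be measurable functions of $x_1,\dots,x_{i-1}$. Assume that the $e_i$ are orthonormal and $\sum_i\delta_i^2\le\rho^2\le1$. Then the laws of $x$ generated by*
$$x_i=\langle e_i,\omega\rangle\qquad\text{and by}\qquad x_i=\langle e_i,\omega\rangle+\delta_i$$
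*are within $\mathbb P(\omega\notin\mathcal G)+N\rho$ in total variation.*

*Proof.* By Fubini's theorem and induction on $D$, both maps $\omega\mapsto x$ are bijections that preserve Lebesgue measure. The two densities of $x$ are therefore $\varphi(\sum_ix_ie_i)$ and $\varphi(\sum_i(x_i-\delta_i)e_i)$. The second is at least $e^{-N\rho}$ times the first whenever $\sum_ix_ie_i\in\mathcal G$. ∎

**Proof of Theorem 3.1.** Each round of Stage 1, each level of Stage 2, and Stages 3 and 4 use a bounded number of solves. Lemma 5.6 and the choice of $\bar j$ give the stated count. It remains to prove $\mathcal E\le CZ$. We may assume $\mathcal E>C_3Z$.

Consider the property
$$|V(c_j)-V(t^*)|\le\Delta_j.\tag{5.9}$$
It holds for $j=0$ if Stage 1 is omitted or never discards $t^*$. Otherwise, by Lemma 5.6, some interval of width less than $(8\nu)^6$ contains both $t^*$ and $c_0$, and its right endpoint is fitted. If $\nu\le\nu_0$, this gives (5.9) for $j=0$. If $\nu>\nu_0$, that endpoint is $8^6Z$-good, and Lemma 5.4(a) finishes the proof.

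Suppose that (5.9) holds at a level $j\le\bar j$. This level fits a $(\Delta_j/N_0)$-good point. By Lemma 5.4(a) and $\mathcal E>C_3Z$, both $d(c_{j+1})^2$ and $d(t_0)^2$ are at most $64C_3\Delta_j/N_0$. For $N_0$ large there are two cases.

- If $w>\Delta_j/16$, then (5.1) gives $|t_0-t^*|\le h_0$, and Lemma 5.5 finishes the proof.
- If $w\le\Delta_j/16$, then Lemma 5.1(c) gives (5.9) at level $j+1$.

We are left with the case where $w\le\Delta_{\bar j}/16$ and a $\Delta_{\bar j}$-good point is fitted. If Stage 1 is omitted, then $\Delta_{\bar j}\le1$ and Lemma 5.4(a) applies.

Otherwise, Lemma 5.6 gives $\Delta_0\le C(\Theta^2+w+\bar\nu^6)$. Since $w\le\Delta_0/N_0$, the term $w$ can be absorbed, and
$$\Delta_{\bar j}\le\frac{C(\Theta^2+\bar\nu^6)}{N_0\nu_0^6}.$$
If $\Theta<12\bar\nu^3$, this is at most $CZ$, and we use Lemma 5.4(a). If $\Theta\ge12\bar\nu^3$, it is at most $C\Theta^2/N_0$, and Lemma 5.4(b) gives $\mathcal E\le C_3Z$ for $N_0$ large. ∎

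**Proof of Theorem 4.1.** We hide a cutoff in the spectrum, and show that an exact solve helps to find it no faster than a few comparisons would.

*Step 1: the instance.* Let $M=6\cdot3^k$ in case (i) and $M=8k$ in case (ii). Put
$$N=2k+1,\qquad\Xi=(2N)^{2N},\qquad H=100MN^4\Xi m,\qquad\Omega=H^{2M+2}.$$
For $j=1,\dots,M+2$, *block $j$* consists of the eigenvalues $i\Omega^{-j}$ with $1\le i\le N$, each of multiplicity $m$. They form a diagonal matrix $\Sigma$ of size $n'=(M+2)Nm$, with condition number $N\Omega^{M+1}$.

We have $\log H\le Ck\log m$. So for $C_2$ large, the assumptions give $n'\le n$ and a condition number at most $\kappa$. We may assume $n=n'$, because extra coordinates on which $S$ and $\mu$ vanish can be simulated by the procedure.

Let $O$ be Haar distributed, and set $S=O\Sigma O^T$, $X=S^{1/2}$ and $K=I$. Let $J$ be independent and uniform on $\{1,\dots,M\}$. Put $h_j=H^{M+1-j}$ for $j\le J$ and $h_j=1$ for $j>J$. Given $(O,J)$, let the coordinates of $O^T\mu$ be independent centered Gaussians, with variance $h_j^2-1$ on block $j$. Then $z=O^Ty$ has variance $h_j^2$ on block $j$ and is independent of $O$.

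Let $\Pi_J$ be the coordinate projection onto blocks $1,\dots,J$. Put $\bar\mu=\mathbb E[\mu\mid y,O,J]$ and $\bar\lambda=\Omega^{-J-1/2}$. Since $\|O^TA_{\bar\lambda}O-\Pi_J\|_{op}\le N/\sqrt\Omega$,
$$\mathbb E\|\bar\mu-O\Pi_Jz\|^2\le\frac{n}{H^2}\le\frac1H,\qquad\mathbb E\|A_{\bar\lambda}y-O\Pi_Jz\|^2\le\frac{N^2n}{H^2}\le\frac1H.$$
The regret, averaged over $(O,J,\mu)$, is therefore at least
$$\mathbb E\|\hat\mu-\bar\mu\|^2-\mathbb E\|A_{\bar\lambda}y-\bar\mu\|^2\ge\tfrac12\mathbb E\|O^T\hat\mu-\Pi_Jz\|^2-1.\tag{5.10}$$

Now use Lemma 5.7. For an eigenvalue $s$ in block $j$, let $W_s$ be the Gram matrix of the restrictions of $z/h_j,g_1,\dots,g_{k+1}$ to its eigenspace. The $W_s$ are independent standard Wishart matrices of order $k+2\le N$ with $m$ degrees of freedom, and they are independent of $J$. With $D_j=\operatorname{diag}(h_j,1,\dots,1)$,
$$\Gamma(\phi)=\sum_j\ \sum_{s\in\text{block }j}\phi(s)\,D_jW_sD_j.\tag{5.11}$$

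Call $W_s$ *regular* if its eigenvalues lie in $[m/2,2m]$. The singular values of a standard Gaussian $m\times(k+2)$ matrix lie within $\sqrt{k+2}+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ [9, Theorem II.13]. As $m\ge C_2k$, all the $W_s$ are regular with probability at least $1-1/(100M)$.

Say that $\lambda$ *touches* $j\in\{1,\dots,M\}$ if $\Omega^{-j-2}<\lambda<\Omega^{-j}$. Each $\lambda$ touches at most two indices. As long as $j$ is untouched, Lemma 5.8 applies after rescaling. It expresses values on block $j+1$ through upper nodes in block $j$ and lower nodes in block $j+2$.

*Step 2: missing $J$ is costly.* Suppose that $J$ is never touched and all $W_s$ are regular. On each eigenspace, project orthogonally to $g_1,\dots,g_{k+1}$. Lemma 5.7(b) gives
$$\|O^T\hat\mu-\Pi_Jz\|^2\ge\frac m2\sum_j\ \sum_{s\in\text{block }j}h_j^2\big(r_0(s)-\mathbf 1\{j\le J\}\big)^2.$$
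If this were less than $m/8$, we would have $|r_0-1|<1/(2H)$ on block $J$, and $|r_0|<1/2$ on blocks $J+1$ and $J+2$. Lemma 5.8, applied to $r_0-1$ at a point of block $J+1$, would give
$$\frac12<N\Xi\Big(\frac1{2H}+\frac3{2\Omega}\Big),$$
which is false. Hence $\|O^T\hat\mu-\Pi_Jz\|^2\ge m/8$.

It now suffices to show that $J$ is touched with probability at most $1/4$. Then (5.10) is at least $m/32-1\ge m/50$, and some $(O,\mu)$ attains at least this average. In case (ii), at most $2k=M/4$ fixed indices are touched, so we are done. The remaining steps treat case (i).

*Step 3: neighboring cutoffs look alike.* Fix $j<M$. Stop the run when it announces a $\lambda$ that touches $j$, before that solve is answered. We claim that the laws of the announced parameters under $J=j$ and $J=j+1$ are within $1/(4M)$ in total variation.

Condition on the seed and on the $W_s$ outside blocks $j$ and $j+2$, and suppose that these matrices are regular. Let $\omega$ collect the remaining $2N$ matrices, with the Frobenius norm. By (5.11), the entries of $\Gamma(\phi)$ are affine functions of $\omega$. Passing from $J=j$ to $J=j+1$ adds to $\Gamma(\phi)$ the matrix
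$$\sum_{s\in\text{block }j+1}\phi(s)E_s=\sum_x\phi(x)\sum_sc_{x,s}E_s,\qquad E_s=D'W_sD'-W_s,$$
where $D'=\operatorname{diag}(H^{M-j},1,\dots,1)$. Here Lemma 5.8 is used with $\chi=\chi_l^2$.

This has the same effect on all current measurements as a shift of $\omega$. The shift adds $D_j^{-1}(\sum_sc_{x,s}E_s)D_j^{-1}$ to $W_x$ at an upper node, and $\sum_sc_{x,s}E_s$ at a lower node. Each $E_s$ is supported on its first row and column, so
$$\|D_j^{-1}E_sD_j^{-1}\|_F\le\|W_s\|_F/H,\qquad\|E_s\|_F\le H^{2M}\|W_s\|_F.$$
Since $\|W_s\|_F\le2mN$, the shift has norm at most $\rho=2N^3\Xi m/H$.

Orthonormalize the linear parts of the measurements in the order in which they are made, obtaining $e_1,e_2,\dots$. Let $\delta_i$ be the coordinate of the current shift along $e_i$. The shift changes as poles are added, but its effect on earlier measurements does not. So $\delta_i$ is determined when $e_i$ is chosen, and $\sum_i\delta_i^2\le\rho^2$. Once the run stops, complete the basis with $\delta_i=0$.

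The Wishart log-density has gradient $\frac12(m-k-3)W^{-1}-\frac12I$. This has operator norm at most $1/2$ within distance 1 of a regular matrix. So Lemma 5.9 applies with Lipschitz constant $N$, where $\mathcal G$ is the set of regular $\omega$. Removing the conditioning, the total variation distance is at most $2/(100M)+N\rho\le1/(4M)$.

*Step 4: counting.* Let $\mathbb P_j$ be the law of the run given $J=j$, and put
$$u_l=\sum_{j=1}^M\mathbb P_j(\text{one of }\lambda_1,\dots,\lambda_l\text{ touches }j).$$
Let $\tau$ record which indices are touched by each of $\lambda_1,\dots,\lambda_{l+1}$. Let $\mathcal O(\tau)$ be the set touched by the first $l$ of them.

For $j\notin\mathcal O(\tau)$, move upward from $j$ to the first element of $\mathcal O(\tau)\cup\{M\}$. Telescoping gives
$$\mathbb P_j(\tau)\le\mathbb P_M(\tau)+\sum_{i\in\mathcal O(\tau)}\mathbb P_i(\tau)+\sum_{i<M,\ i\notin\mathcal O(\tau)}|\mathbb P_i(\tau)-\mathbb P_{i+1}(\tau)|.$$
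Summed over $\tau$, the three terms contribute $1$, $u_l$ and, by Step 3, at most $1/2$. At most two indices are newly touched by $\lambda_{l+1}$. Hence
$$u_{l+1}\le u_l+2\big(1+u_l+\tfrac12\big)=3u_l+3.$$
Since $u_0=0$, we get $u_k\le\frac32\cdot3^k=M/4$. Thus $J$ is touched with probability $u_k/M\le1/4$. ∎
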